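\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\ourtitle}{A One-Sided Proof of Asymptotic Normality\\ for Model Comparison}

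\title{\ourtitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the Rel-UME statistic of \citet{Jit18}, which compares the fit of two
models to the same data, we consider the problem of proving its asymptotic
normality by elementary means. We give a short proof which uses no theory of
U-statistics and no multivariate limit theorem. The error made in linearizing
the unbiased estimator of a squared norm has mean zero, so it need only be
bounded from above, and convexity does this in one line. The scalar central
limit theorem then gives the result at full strength. The same lines prove the
companion theorem for the Rel-FSSD statistic.
\end{abstract}

\section{Introduction}

Generative models of complex data are rarely exact, and a practitioner who has
trained two of them usually wants to know which is the less wrong. Tests of
\emph{relative} goodness of fit answer this question by estimating the
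discrepancy of each model from the data, and subtracting. Such tests have been
built on the maximum mean discrepancy (MMD) \citep{Bou16,Bru23} and on the
kernel Stein discrepancy \citep{Lim19,Kan19}. The Rel-UME and Rel-FSSD tests of
\citet{Jit18} use finitely many features, which makes them fast and
interpretable.

To set the threshold of such a test, one must know how the difference of two
dependent estimates fluctuates. For Rel-UME, the answer is the main theorem of
\citet[Theorem 1]{Jit18}: the difference is asymptotically normal, with an
explicit variance. The obstacle to a proof is that each estimate is quadratic
in the observed features. The work lies in showing that it can be replaced by a
sample average.

We know of two approaches to this step. The first is the projection method of
\citet{Hoe48}. The original proof follows it, by citing Hoeffding's theorem on
the joint limit of several U-statistics. \citet[Appendix A.3]{Bou16} observe
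that a difference of two MMD estimates is a single U-statistic, so that the
univariate theorem is enough \citep[Section 5.5.1]{Ser80}. Recent work on the
MMD also proceeds through U-statistics \citep{Wei25}. Behind these theorems is a
calculation of the mean square of the linearization error. The second approach
expands a squared norm about the mean, and applies a vector-valued central limit
theorem; see \citet{Bar17} and \citet[Section 7.2]{Mak19}. It is designed for
plug-in estimators, and needs a further step to reach the unbiased estimator
used by Rel-UME.

In this work, we show that neither the mean-square calculation nor the further
step is needed. The unbiased estimator never exceeds the plug-in estimator. This
bounds the linearization error on one side, and unbiasedness takes care of the
other. The ingredients are classical: the linear term is Hoeffding's projection,
the expansion of the square is that of the second approach, and controlling a
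mean-zero quantity by its positive part is the device of \citet{Sch47}. Our
contribution is to combine them into a shorter proof, which to our knowledge has
not been given before.

\section{Measures of Fit and Their Estimators}
\label{sec:measures}

Both discrepancies that we study are squared norms of mean vectors, and both are
estimated in the same way. For $\bu_1,\ldots,\bu_n\in\mathbb{R}^J$ with
$n\ge2$, write $\bar{\bu}:=\frac1n\sum_i\bu_i$ and
\begin{equation}
T_n(\bu):=\frac{1}{n(n-1)}\sum_{i\ne j}\bu_i^\top\bu_j
=\frac{n^2\|\bar{\bu}\|^2-\sum_i\|\bu_i\|^2}{n(n-1)}.
\label{eq:T}
\end{equation}
The setting is that of \citet{Jit18}. The models $P,Q$ and the data distribution
$R$ are defined on $\mathcal{X}\subseteq\mathbb{R}^d$. Two kernels $k_X,k_Y$ and
two sets of test locations $V=\{\bv_j\}_{j=1}^{J_p}$, $W=\{\bw_j\}_{j=1}^{J_q}$
are fixed. As in that work, the covariance matrices named in the theorems are
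understood to exist, i.e., the features have finite second moments.

\medskip\noindent
\textbf{The Unnormalized Mean Embeddings (UME) Statistic}\quad
Here we observe three independent i.i.d.\ samples $\{\bx_i\}_{i=1}^n\sim P$,
$\{\by_i\}_{i=1}^n\sim Q$ and $\{\bz_i\}_{i=1}^n\sim R$. The features
\citep{Chw15,Jit16} are
\[
\psi_V(\bx):=J_p^{-1/2}\big(k_X(\bx,\bv_j)\big)_{j=1}^{J_p},\qquad
\psi_W(\by):=J_q^{-1/2}\big(k_Y(\by,\bw_j)\big)_{j=1}^{J_q}.
\]
We write $\psi_V^P$ and $C_V^P$ for the mean and the covariance matrix of
$\psi_V$ under $P$, and likewise for the other features and distributions. We
also set $C_{VW}^R:=\cov_{\bz\sim R}[\psi_V(\bz),\psi_W(\bz)]$. The squared
discrepancies are $U_P^2:=\|\psi_V^P-\psi_V^R\|^2$ and
$U_Q^2:=\|\psi_W^Q-\psi_W^R\|^2$. Their estimators are
$\widehat{U_P^2}:=T_n(\ba)$ and $\widehat{U_Q^2}:=T_n(\bb)$, where
\begin{equation}
\ba_i:=\psi_V(\bx_i)-\psi_V(\bz_i),\qquad
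\bb_i:=\psi_W(\by_i)-\psi_W(\bz_i).
\label{eq:ab}
\end{equation}

\medskip\noindent
\textbf{The Finite-Set Stein Discrepancy (FSSD)}\quad
Here the models are given by differentiable densities $p,q$, and only
$\{\bz_i\}_{i=1}^n$ is observed \citep{Jit17}. The feature
$\btau_p(\bz)\in\mathbb{R}^{dJ_p}$ is obtained by stacking the vectors
\[
(dJ_p)^{-1/2}\big[k_X(\bz,\bv_j)\nabla_{\bz}\log p(\bz)
+\nabla_{\bz}k_X(\bz,\bv_j)\big],\qquad j=1,\ldots,J_p,
\]
and $\btau_q$ is built in the same way from $(q,k_Y,W)$. For $s\in\{p,q\}$, let
$\bmu_s:=\E_{\bz\sim R}\btau_s(\bz)$. The squared discrepancy is
$F_s^2:=\|\bmu_s\|^2$, and its estimator $\widehat{F_s^2}$ is \eqref{eq:T} with
$\bu_i=\btau_s(\bz_i)$.

\section{Proposal: A One-Sided Bound for Rel-UME and Rel-FSSD}
\label{sec:proposal}

\textbf{Relative UME (Rel-UME)}\quad
The test estimates $S^U:=U_P^2-U_Q^2$ by
$\widehat S_n^U:=\widehat{U_P^2}-\widehat{U_Q^2}$, and favors $Q$ when the
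estimate is large. Its threshold comes from the following result.

\begin{thm}[Asymptotic distribution of $\widehat S_n^U$; \citealp{Jit18}]
\label{thm:ume}
Let
\[
\bM:=\begin{pmatrix}\psi_V^P-\psi_V^R&\boldsymbol0\\
\boldsymbol0&\psi_W^Q-\psi_W^R\end{pmatrix},\qquad
\bC:=\begin{pmatrix}C_V^P+C_V^R&C_{VW}^R\\
(C_{VW}^R)^\top&C_W^Q+C_W^R\end{pmatrix},
\]
and write
$\begin{pmatrix}\zeta_P^2&\zeta_{PQ}\\ \zeta_{PQ}&\zeta_Q^2\end{pmatrix}
:=\bM^\top\bC\bM$. As $n\to\infty$,
\[
\sqrt n\,\big(\widehat S_n^U-S^U\big)\dto
\mathcal N\big(0,\,4(\zeta_P^2-2\zeta_{PQ}+\zeta_Q^2)\big).
\]
\end{thm}

The proof is in Section \ref{sec:proof_ume}. The original statement also assumes
that 1) $P,Q,R$ are distinct, 2) $U_P^2,U_Q^2>0$, and 3) $\bM^\top\bC\bM$ is
positive definite. These conditions ensure that the limiting variance is
positive, which matters for calibrating the test. We do not need them for the
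convergence, and read $\mathcal N(0,0)$ as the point mass at zero.

\medskip\noindent
\textbf{Why One Side Is Enough.}\quad
Consider three approximations to the squared norm of a mean vector $\mm$: the
estimator $T_n(\bu)$, the tangent approximation
$\|\mm\|^2+2\mm^\top(\bar{\bu}-\mm)$, and the plug-in estimator
$\|\bar{\bu}\|^2$. The first two are unbiased, and both lie below the third. The
expected distance between them is therefore at most twice the bias of the third.
This is the content of the next lemma, proved in Section \ref{sec:proof_lem}.

\begin{lem}[Linearization]
\label{lem:lin}
Let $\bu_1,\ldots,\bu_n$, $n\ge2$, be i.i.d.\ random vectors with mean $\mm$ and
$\E\|\bu_1\|^2<\infty$. Then the error
$\rho_n(\bu):=T_n(\bu)-\|\mm\|^2-2\mm^\top(\bar{\bu}-\mm)$ satisfies
\[
\E|\rho_n(\bu)|\le\frac2n\,\E\|\bu_1-\mm\|^2.
\]
\end{lem}

An error of order $1/n$ vanishes on the $\sqrt n$ scale. Each of the two
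estimates in $\widehat S_n^U$ can thus be replaced by its tangent approximation,
regardless of the dependence between them. What remains is an average of
i.i.d.\ real random variables.

\medskip\noindent
\textbf{Relative FSSD (Rel-FSSD)}\quad
This test estimates $S^F:=F_p^2-F_q^2$ by
$\widehat S_n^F:=\widehat{F_p^2}-\widehat{F_q^2}$. Its limit is stated in
\citet[Theorem 2]{Jit18}, under the analogues of conditions 1)--3) and with the
proof omitted. Section \ref{sec:proof_fssd} obtains it by a change of features.

\begin{thm}[Asymptotic distribution of $\widehat S_n^F$; \citealp{Jit18}]
\label{thm:fssd}
For $s,s'\in\{p,q\}$, write
$\bSig^{ss'}:=\cov_{\bz\sim R}[\btau_s(\bz),\btau_{s'}(\bz)]$. Set
$\sigma_s^2:=\bmu_s^\top\bSig^{ss}\bmu_s$ and
$\sigma_{pq}:=\bmu_p^\top\bSig^{pq}\bmu_q$. As $n\to\infty$,
\[
\sqrt n\,\big(\widehat S_n^F-S^F\big)\dto
\mathcal N\big(0,\,4(\sigma_p^2-2\sigma_{pq}+\sigma_q^2)\big).
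\]
\end{thm}

\section{Comparisons}

We now set the argument beside the two earlier approaches. All three rest on the
central limit theorem for i.i.d.\ sums, so we compare what each needs beyond it.

\medskip\noindent
\textbf{1. Projection}\quad
The original proof is brief because it cites \citet[Theorem 7.1]{Hoe48}. To
prove that theorem, one finds the variance of a U-statistic by sorting pairs of
index sets according to their overlap, computes the covariance with the
projection, and applies the multivariate central limit theorem. The most
economical version of this route that we know treats the difference as one
U-statistic, and specializes to the present kernel. One must then still identify
the error as a degenerate double sum, square it, and determine which terms of
the resulting four-index sum survive. Lemma \ref{lem:lin} neither rewrites the
error as such a sum nor squares it. The only variance it uses is that of a
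sample mean.

\medskip\noindent
\textbf{2. Expansion of the Squared Norm}\quad
This route, like the delta method, starts from the joint limit of
$(\bar{\ba},\bar{\bb})$ and yields the limit of
$\|\bar{\ba}\|^2-\|\bar{\bb}\|^2$. One must then show separately that the
diagonal sum in \eqref{eq:T}, and the change of normalization from $n^2$ to
$n(n-1)$, are negligible. In our proof, the inequality
$T_n(\bu)\le\|\bar{\bu}\|^2$ removes both corrections, and the size of neither
is estimated. No limit of random vectors is taken.

\medskip\noindent
\textbf{3. Scope}\quad
The saving comes from convexity, so the argument does not replace Hoeffding's
theorem for general U-statistics. The mean-square calculation also gives a
sharper error bound when the features have high effective dimension. Theorems
\ref{thm:ume} and \ref{thm:fssd} call for neither advantage.

\begin{thebibliography}{99}

\bibitem[Baringhaus et~al.(2017)]{Bar17}
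L.~Baringhaus, B.~Ebner, and N.~Henze.
The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed
alternatives, with applications.
\emph{Annals of the Institute of Statistical Mathematics}, 69:969--995, 2017.

\bibitem[Bounliphone et~al.(2016)]{Bou16}
W.~Bounliphone, E.~Belilovsky, M.~B. Blaschko, I.~Antonoglou, and A.~Gretton.
A test of relative similarity for model selection in generative models.
In \emph{ICLR}, 2016. arXiv:1511.04581.

\bibitem[Br\"uck et~al.(2023)]{Bru23}
F.~Br\"uck, J.-D. Fermanian, and A.~Min.
Distribution free tests for model selection based on maximum mean discrepancy
with estimated parameters. arXiv:2305.07549, 2023.

\bibitem[Chwialkowski et~al.(2015)]{Chw15}
K.~Chwialkowski, A.~Ramdas, D.~Sejdinovic, and A.~Gretton.
Fast two-sample testing with analytic representations of probability measures.
In \emph{NIPS}, 2015.

\bibitem[Hoeffding(1948)]{Hoe48}
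W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Jitkrittum et~al.(2016)]{Jit16}
W.~Jitkrittum, Z.~Szab\'o, K.~Chwialkowski, and A.~Gretton.
Interpretable distribution features with maximum testing power.
In \emph{NIPS}, 2016.

\bibitem[Jitkrittum et~al.(2017)]{Jit17}
W.~Jitkrittum, W.~Xu, Z.~Szab\'o, K.~Fukumizu, and A.~Gretton.
A linear-time kernel goodness-of-fit test.
In \emph{NIPS}, 2017. arXiv:1705.07673.

\bibitem[Jitkrittum et~al.(2018)]{Jit18}
W.~Jitkrittum, H.~Kanagawa, P.~Sangkloy, J.~Hays, B.~Sch\"olkopf, and
A.~Gretton. Informative features for model comparison.
In \emph{NeurIPS}, 2018. arXiv:1810.11630.

\bibitem[Kanagawa et~al.(2019)]{Kan19}
H.~Kanagawa, W.~Jitkrittum, L.~Mackey, K.~Fukumizu, and A.~Gretton.
A kernel Stein test for comparing latent variable models.
arXiv:1907.00586, 2019.

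\bibitem[Lim et~al.(2019)]{Lim19}
J.~N. Lim, M.~Yamada, B.~Sch\"olkopf, and W.~Jitkrittum.
Kernel Stein tests for multiple model comparison.
In \emph{NeurIPS}, 2019. arXiv:1910.12252.

\bibitem[Makigusa and Naito(2019)]{Mak19}
N.~Makigusa and K.~Naito.
Asymptotics and practical aspects of testing normality with kernel methods.
arXiv:1902.03241, 2019.

\bibitem[Scheff\'e(1947)]{Sch47}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18:434--438, 1947.

\bibitem[Serfling(1980)]{Ser80}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[van~der Vaart(1998)]{Vaa98}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wei et~al.(2025)]{Wei25}
A.~Wei, M.~Jalali, and D.~J. Sutherland.
Maximum mean discrepancy with unequal sample sizes via generalized
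U-statistics. arXiv:2512.13997, 2025.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\LARGE\ourtitle\par}\medskip
{\Large Supplementary}
\end{center}

\section{Proofs}

We rely on two textbook facts about real random variables
\citep[Chapter 2]{Vaa98}.
\begin{itemize}
\item \emph{Central limit theorem.} If $g_1,g_2,\ldots$ are i.i.d.\ with mean
zero and variance $\nu\in[0,\infty)$, then
$n^{-1/2}\sum_{i=1}^ng_i\dto\mathcal N(0,\nu)$.
\item \emph{Slutsky's lemma, with Markov's inequality.} If $G_n\dto G$ and
$\E|\epsilon_n|\to0$, then $G_n+\epsilon_n\dto G$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:lin}}
\label{sec:proof_lem}

\begin{proof}
By convexity, $\sum_i\|\bu_i\|^2\ge n\|\bar{\bu}\|^2$. Hence \eqref{eq:T} gives
$T_n(\bu)\le\|\bar{\bu}\|^2$, and
\[
\rho_n(\bu)\le\|\bar{\bu}\|^2-\|\mm\|^2-2\mm^\top(\bar{\bu}-\mm)
=\|\bar{\bu}-\mm\|^2 .
\]
Also $\E\rho_n(\bu)=0$, because $\E[\bu_i^\top\bu_j]=\|\mm\|^2$ for $i\ne j$.
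Since $|t|=2\max(t,0)-t$,
\[
\E|\rho_n(\bu)|=2\,\E\max(\rho_n(\bu),0)\le2\,\E\|\bar{\bu}-\mm\|^2
=\frac2n\,\E\|\bu_1-\mm\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ume}}
\label{sec:proof_ume}

\begin{proof}
The pairs $(\ba_i,\bb_i)$ in \eqref{eq:ab} are i.i.d.\ with finite second
moments. Let $\mm_a:=\E\ba_1$, $\mm_b:=\E\bb_1$, and
\[
g_i:=2\mm_a^\top(\ba_i-\mm_a)-2\mm_b^\top(\bb_i-\mm_b).
\]
We have $\widehat S_n^U=T_n(\ba)-T_n(\bb)$ and $S^U=\|\mm_a\|^2-\|\mm_b\|^2$.
By the definition of $\rho_n$,
\[
\sqrt n\,\big(\widehat S_n^U-S^U\big)
=\frac1{\sqrt n}\sum_{i=1}^ng_i+\sqrt n\,\big(\rho_n(\ba)-\rho_n(\bb)\big).
\]
By Lemma \ref{lem:lin}, the last term has expected absolute value $O(n^{-1/2})$.
The central limit theorem and Slutsky's lemma give the limit
$\mathcal N(0,\mathrm{var}[g_1])$.

Since $\bx_1,\by_1,\bz_1$ are independent, the stacked vector $(\ba_1,\bb_1)$
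has covariance matrix $\bC$. The diagonal blocks of $\bM$ are $\mm_a$ and
$\mm_b$, so $(\mm_a^\top\ba_1,\mm_b^\top\bb_1)$ has covariance matrix
$\bM^\top\bC\bM$. Thus $\mathrm{var}[g_1]=4(\zeta_P^2-2\zeta_{PQ}+\zeta_Q^2)$.
\end{proof}

\begin{remark}
The limit can be non-degenerate when the two models coincide. Suppose that
$P=Q$, $V=W$ and $k_X=k_Y$, and let $c_P:=\mm_a^\top C_V^P\mm_a$ and
$c_R:=\mm_a^\top C_V^R\mm_a$. Then $\zeta_P^2=\zeta_Q^2=c_P+c_R$ and
$\zeta_{PQ}=c_R$, so the limiting variance is $8c_P$. Remark 1 of \citet{Jit18}
describes $\bM^\top\bC\bM$ as rank-deficient in this case. With independent
samples from the two models, however, its eigenvalues are $c_P$ and $c_P+2c_R$,
and it has full rank whenever $c_P>0$. See \citet[Section 1]{Bru23} for a
discussion of degeneracy in the case of the MMD.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fssd}}
\label{sec:proof_fssd}

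\begin{proof}
Take $\ba_i:=\btau_p(\bz_i)$ and $\bb_i:=\btau_q(\bz_i)$. These pairs are
i.i.d.\ with finite second moments and means $\bmu_p,\bmu_q$. Moreover,
$\widehat S_n^F=T_n(\ba)-T_n(\bb)$ and $S^F=\|\bmu_p\|^2-\|\bmu_q\|^2$. The first
paragraph of the preceding proof therefore applies unchanged, and the limiting
variance is
\[
\mathrm{var}\big[2\bmu_p^\top\btau_p(\bz_1)-2\bmu_q^\top\btau_q(\bz_1)\big]
=4(\sigma_p^2-2\sigma_{pq}+\sigma_q^2).\qedhere
\]
\end{proof}

\end{document}
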